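# The last dividend: optimal dividend, reinsurance and investment control under a bound on ultimate ruin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a diffusion model of an insurer that chooses its dividends, cheap proportional reinsurance and portfolio. It is bankrupt at a positive minimal reserve, and the probability that this ever happens may not exceed $\varepsilon$. Every available portfolio is risky and has a positive expected return below the discount rate $c$. For $\varepsilon$ strictly between the minimal ruin probability and $1$, we prove that there is a unique optimal policy and that its dividend barrier grows exponentially. The main result is a phase transition. Let $r$ and $\sigma_p$ be the return and volatility of the portfolio with the best ratio of return to variance. If $\sigma_p^2\le 2r^2/(r+c)$, a surviving company pays dividends forever. If $2r^2/(r+c)<\sigma_p^2<2r$, it almost surely stops paying in finite time, although its reserve tends to infinity. For a fixed portfolio we also obtain explicit asymptotics, as $\varepsilon\to0$, for the optimal return and the risk-based capital.

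## 1. Introduction

An insurer that maximizes expected discounted dividends is usually ruined with probability one. Paulsen [14] and He, Hou and Liang [7] therefore forbid dividends below a level chosen to make bankruptcy within $T$ years unlikely. Liang and Huang [13] carry this programme over to a company that reinsures, holds a minimal reserve and invests in a risky asset. They ask how profit and security should be balanced, what part investment risk plays in the balance, and what capital standard results.

Their policies use a constant barrier. Under such a policy bankruptcy is postponed but remains certain (Theorem 4.1 below). We take up their questions for a company that must survive forever with probability at least $1-\varepsilon$. We optimize over all policies and also allow the portfolio to be controlled. This problem is the limit of the $T$-year problems over all policies as $T\to\infty$.

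Dividend maximization under a bound on ultimate ruin goes back to Hipp [9]. He later computed policies based on sequences of barriers by a Lagrange method, in models without investment [10]. Grandits [5] treats Brownian motion with drift on a finite horizon. Hernández, Junca and Moreno-Franco [8] constrain the discounted time of ruin, which keeps the problem stationary. Strini and Thonhauser [17] study equilibrium policies. Without a solvency constraint, joint reinsurance and portfolio control is solved by Højgaard and Taksar [11], and finite-horizon reinsurance by Guan, Xu and Zhou [6]. We know of no earlier published solution under an ultimate ruin constraint with risky investment.

Ruin theory knows one critical volatility: if the reserve earns return $r$ with volatility $\sigma_p$, ruin is certain when $\sigma_p^2\ge2r$ [4, 15]. We show that dividend optimization creates a second one. For $0<r<c$, and $\varepsilon$ strictly between the minimal ruin probability and $1$, the picture is as follows.

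| Investment variance | Outcome |
|---|---|
| $0<\sigma_p^2\le \dfrac{2r^2}{r+c}$ | the optimally run company pays dividends forever, if it survives |
| $\dfrac{2r^2}{r+c}<\sigma_p^2<2r$ | if it survives, it grows exponentially but pays nothing after a finite time |
| $\sigma_p^2\ge 2r$ | every policy leads to ruin, so no such $\varepsilon$ exists |

With portfolio choice, the same table holds for the portfolio that maximizes $r/\sigma_p^2$. The new threshold does not depend on the underwriting parameters, the minimal reserve or $\varepsilon$.

Several tools are borrowed. The Lagrange formulation appears in [5, 10], and the ruin-minimizing control follows Pestien and Sudderth [16]. Penalizing the equation for the derivative of the value function follows [6], and the nondegeneracy argument is Caffarelli's [3]. To these we add a comparison of risk aversions, a stability estimate for nearly optimal policies, and a scaling analysis accurate enough to decide the critical case.

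Section 2 sets up the model and Section 3 states the results. Section 4 analyses the risk of bankruptcy, and Section 5 gives numerical examples. Section 6 lists the lemmas. The remaining proofs are in the appendix.

## 2. Mathematical model

Fix $\mu,\sigma,m,c>0$. The company chooses a retention $a\in[0,1]$ and a portfolio $\theta\in\Theta=[\theta_0,\theta_1]$, which has expected return $r(\theta)$ and volatility $\sigma_p(\theta)$. The following assumption holds throughout.

**(A)** The function $r$ is affine and strictly increasing. The function $\sigma_p^2$ is a strictly convex quadratic, nondecreasing on $\Theta$. Moreover
$$r(\theta_0)>0,\qquad \bar r:=r(\theta_1)<c,\qquad \sigma_0:=\sigma_p(\theta_0)>0 .$$

The case $\theta_0=\theta_1$ is the model of [13] with $\sigma_p>0$ and $r<c$. Efficient mixtures of two risky assets give another example. Put $\delta=c-\bar r$, and for $\alpha=(a,\theta)$ put
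$$B(x,\alpha)=\mu a+r(\theta)x,\qquad D(x,\alpha)=\tfrac12\big(\sigma^2a^2+\sigma_p^2(\theta)x^2\big).$$

A policy $\pi$ consists of a filtered probability space with a Brownian motion $W$, a progressively measurable control $\alpha_t$, and an adapted nondecreasing càdlàg dividend process $L$ with $L_{0-}=0$. Randomization is allowed. The reserve satisfies
$$dR_t=B(R_t,\alpha_t)\,dt+\sqrt{2D(R_t,\alpha_t)}\,dW_t-dL_t,\qquad R_{0-}=x>m. \tag{2.1}$$
No payment may take it below $m$. The time of bankruptcy is $\tau=\inf\{t:R_t=m\}$, and $R$ and $L$ are stopped at $\tau$. Define
$$J(x,\pi)=\mathbb E\int_{[0,\infty)}e^{-ct}dL_t,\qquad V(x,\varepsilon)=\sup\{J(x,\pi):\mathbb P[\tau<\infty]\le\varepsilon\}. \tag{2.2}$$
Let $V_T(x,\varepsilon)$ be the same supremum under the constraint $\mathbb P[\tau\le T]\le\varepsilon$.

The results are expressed through
$$\rho=\max_{\theta\in\Theta}\frac{2r(\theta)}{\sigma_p^2(\theta)}=\frac{2r_*}{\sigma_*^2},\qquad g=\frac c\rho,\qquad \nu=r_*-\frac{\sigma_*^2}2-g .$$
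Here $r_*$ and $\sigma_*$ belong to the maximizer $\theta_*$. Note that $\nu\ge0$ if and only if $\sigma_*^2\le2r_*^2/(r_*+c)$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

## 3. Main result

We first introduce the Hamiltonian
$$F(x,v,w)=\max_\alpha\{B(x,\alpha)v+D(x,\alpha)w\},\qquad H(x,A)=F(x,1,-A).$$
The maximum defining $H$ is attained at a unique point $\hat\alpha(x,A)=(\hat a(A),\hat\theta(xA))$. The functions $\hat a$ and $\hat\theta$ are Lipschitz and nonincreasing. They equal $1$ and $\theta_1$ on some half-line $(-\infty,A_0]$ with $A_0>0$, and $\hat\theta(\rho)=\theta_*$. In particular $F$ is $C^1$ on $\{v>0\}$.

For $A\ge0$, each coordinate of $\hat\alpha$ maximizes a quadratic that is either uniformly concave or has slope bounded away from zero. Hence
$$H(x,A)-\big(B(x,\alpha)-D(x,\alpha)A\big)\ge\kappa|\alpha-\hat\alpha(x,A)|^2,\qquad x\ge m,\ A\ge0. \tag{3.1}$$

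The unique root of $H(x,\cdot)$ is $A_\infty(x)=\max_\alpha B/D$. It is Lipschitz in $x$, and
$$\rho/x\le A_\infty(x)\le\rho/x+2\mu/(\sigma_0x)^2.$$
So $S(x)=\int_m^x\exp(-\int_m^yA_\infty)\,dy$ is bounded exactly when $\rho>1$. In that case
$$\psi(x):=1-\frac{S(x)}{S(\infty)}=C_\psi\,x^{1-\rho}\big(1+O(1/x)\big) \tag{3.2}$$
for some $C_\psi>0$. By Theorem 4.2, $\psi$ is the minimal probability of bankruptcy, and bankruptcy is certain when $\rho\le1$.

**Theorem 3.1 (optimal policy).** *Assume (A) and $\rho>1$. There are continuous functions $b:\mathbb R\to(m,\infty)$ and $\alpha^*=(a^*,\theta^*):\mathbb R\times(m,\infty)\to[0,1]\times\Theta$, independent of the initial reserve and of $\varepsilon$, with the following properties.*

*(i) The function $b$ is nondecreasing, $a^*$ and $\theta^*$ are nonincreasing in time, and $b(t)e^{-gt}\to K\in(0,\infty)$ as $t\to\infty$.*

*(ii) For $h\in\mathbb R$ and $x>m$, equation (2.1) together with*
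$$\alpha_t=\alpha^*(h+t,R_t),\qquad R_t\le b(h+t),\qquad\int\mathbf 1_{\{R_t<b(h+t)\}}dL_t=0 \tag{3.3}$$
*has a unique strong solution. Call the resulting policy $\pi^h$.*

*(iii) If $\psi(x)<\varepsilon<1$, there is an $h$ for which $\pi^h$ has bankruptcy probability $\varepsilon$. This policy is optimal for (2.2). Every optimal policy coincides with $\pi^h$ driven by the same Brownian motion, with controls identified for almost every $t<\tau$. For fixed $x$, a smaller $\varepsilon$ gives a larger $h$.*

*(iv) For such $\varepsilon$, $V_T(x,\varepsilon)\downarrow V(x,\varepsilon)$ as $T\to\infty$. If $\pi_T$ is feasible for horizon $T$ and $V_T(x,\varepsilon)-J(x,\pi_T)\to0$, then $\mathbb E|R_t^{\pi_T}-R_t^{\pi^h}|\to0$ for every $t>0$. Here both reserves are driven by the same Brownian motion.*

**Theorem 3.2 (the last dividend).** *Assume (A), $\rho>1$ and $\psi(x)<\varepsilon<1$. Under the optimal policy the following statements hold almost surely on the event $\{\tau=\infty\}$, which has probability $1-\varepsilon$.*

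*(i) If $\sigma_*^2\le 2r_*^2/(r_*+c)$, dividends are paid at arbitrarily late times, and $t^{-1}\log R_t\to g$.*

*(ii) If $\sigma_*^2>2r_*^2/(r_*+c)$, then $L$ is constant after a finite time. The portfolio converges to $\theta_*$, and $t^{-1}\log R_t\to r_*-\sigma_*^2/2>0$.*

*(iii) If the portfolio is fixed, with return $r$ and volatility $\sigma_p$, the long-run dividend yield is*
$$\lim_{t\to\infty}\frac1t\int_0^t\frac{dL_s}{R_s}=\Big(r-\frac{(r+c)\sigma_p^2}{2r}\Big)^+ .$$

**Theorem 3.3 (optimal return and capital standard).** *Let the portfolio be fixed, with $0<r<c$ and $0<\sigma_p^2<2r$. Put*
$$k=\frac{c-r}r,\qquad\omega=\frac{(\rho-1)r}c .$$
*Then $K^\rho=C_\psi(\rho-1)(k+\rho)/k$. Let $\varepsilon\to0$, and let $x=x(\varepsilon)$ satisfy $\varepsilon/\psi(x)\to Q\in(1,\infty]$. Let $b(h)$ be the initial barrier of the optimal policy.*

*(i) If $Q\le1+\omega$, then with $y=((Q-1)/\omega)^{1/(k+\rho)}$,*
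$$b(h)\sim \frac xy,\qquad V(x,\varepsilon)\sim\frac rc\,y^k\,x .$$

*(ii) If $Q\ge1+\omega$, then*
$$b(h)\sim b_\varepsilon:=(1+\omega)^{1/(\rho-1)}\psi^{-1}(\varepsilon),\qquad x-V(x,\varepsilon)\sim\Big(1-\frac rc\Big)b_\varepsilon .$$

**Economic and financial explanation.**

(1) A unit paid at time $t$ is worth $e^{-ct}$. It adds about $|\psi'(x)|\asymp x^{-\rho}$ to the probability of bankruptcy, and this cost is not discounted. The two balance at a level of order $e^{gt}$. Far below that level a large reserve grows at rate $r_*-\sigma_*^2/2$. In case (ii) of Theorem 3.2 the barrier is always finite, but the reserve eventually fails to catch it.

(2) All solvency standards use the same curve $b$ and the same feedback $\alpha^*$. The standard only selects the starting point $h$. At every date and reserve level, a stricter standard gives a barrier at least as high, at least as much reinsurance, and a portfolio no riskier.

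(3) A company that never pays dividends needs capital $\psi^{-1}(\varepsilon)$. By Theorem 3.3(ii), a well-capitalized company with a fixed portfolio initially keeps $(1+\omega)^{1/(\rho-1)}$ times that amount, asymptotically. This factor is below $e^{r/c}$. Each unit kept is on average worth $r/c$ to the shareholders.

**Remark 3.1.** Assumption (A) excludes a riskless portfolio and the borderline case $\bar r=c$. We make no claim about these cases.

## 4. Analysis of the risk of bankruptcy

The first result is a version of [13, Theorem 4.1] that holds uniformly over all policies.

**Theorem 4.1.** *For every $y>m$ there is $\kappa_y>0$ such that, under every policy,*
$$\mathbb P[\tau\le t+1\mid\mathcal F_t]\ge\kappa_y\quad\text{on }\{R_t\le y\}. \tag{4.1}$$
*Consequently $R_t\to\infty$ almost surely on $\{\tau=\infty\}$.*

*Proof.* Before bankruptcy, $\log R$ has drift at most $C_0=\mu/m+\bar r$ and volatility at least $\sigma_0$. Dividends only lower it. Write its martingale part as a time-changed Brownian motion. This gives (4.1) with
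$$\kappa_y=\mathbb P\Big[\min_{s\le\sigma_0^2}W_s\le-\log(y/m)-C_0\Big].$$
By Lévy's zero–one law, $\mathbb P[\tau<\infty\mid\mathcal F_t]\to0$ on $\{\tau=\infty\}$. On that event (4.1) forces $\liminf R_t\ge y$ for every $y$. ∎

The next result is the rule of [16], applied to our model.

**Theorem 4.2.** *If $\rho\le1$, then $\tau<\infty$ almost surely under every policy. If $\rho>1$, then under every policy $\psi(R_t)$ is a submartingale that converges to $\mathbf 1_{\{\tau<\infty\}}$. It is a martingale under the* safest policy, *which pays nothing and uses the feedback $\hat\alpha(x,A_\infty(x))$.*

*Proof.* We have $S'>0$ and $BS'+DS''=S'(B-DA_\infty)\le0$, with equality for the stated feedback. So $S(R_t)$ is a nonnegative supermartingale and has a finite limit. It is a local martingale under the safest policy. All the claims now follow from Theorem 4.1. ∎

## 5. Numerical examples

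**Example 5.1.** Take a fixed portfolio with $r=5\%$, and let $c=8\%$. Survival is possible for $\sigma_p<\sqrt{2r}\approx31.6\%$. Dividends already come to an end for $\sigma_p>r\sqrt{2/(r+c)}\approx19.6\%$. The formulas of Section 3 give the following long-run values, for any $\mu$, $\sigma$ and $m$.

| $\sigma_p$ | growth of barrier | growth of surviving reserve | dividend yield | $b_\varepsilon/\psi^{-1}(\varepsilon)$ |
|---|---|---|---|---|
| 10% | 0.8% | 0.8% | 3.7% | 1.23 |
| 15% | 1.8% | 1.8% | 2.1% | 1.40 |
| 20% | 3.2% | 3.0% | 0 | 1.55 |
| 25% | 5.0% | 1.9% | 0 | 1.70 |

## 6. Properties of the Lagrangian return function

From now on $\rho>1$. For $\lambda>0$ and $t\in\mathbb R$ define
$$U(\lambda,x)=\sup_\pi\{J(x,\pi)-\lambda\mathbb P[\tau<\infty]\},\qquad u(t,x)=e^{-ct}U(e^{ct},x).$$
The lemmas below are proved in the appendix.

**Lemma 6.1.** *There is a function $f$ with $x-m\le f(x)\le\min\{C(x-m),\,x-m+C\}$ such that $e^{-ct}f(R_t)+\int_{[0,t]}e^{-cs}dL_s$ is a supermartingale under every policy. Also $\mathbb ER_t\le Cxe^{\bar rt}$. For fixed $x$ and $N$, the continuous processes $Y=R+L$ form a tight family in $C[0,N]$, and every moment of $\sup_{t\le N}Y_t$ is bounded over policies. Finally,*
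$$0\le u(t,x)+\psi(x)\le e^{-ct}f(x). \tag{6.1}$$

Write $\mathcal Q_\varrho=[t_0,t_0+\varrho^2]\times\{x:|\log(x/x_0)|\le\varrho\}$.

**Lemma 6.2.** *The function $u$ is twice differentiable in $x>m$. The functions*
$$z=e^{ct}u_x-1,\qquad A=-u_{xx}/u_x$$
*are continuous, nonnegative and nondecreasing in $t$. There is $\gamma>0$ such that, in the variables $(t,\log x)$,*
$$\|z\|_{C^\gamma(\mathcal Q_\varrho)}+\|xz_x\|_{C^\gamma(\mathcal Q_\varrho)}\le C_\varrho\sup_{\mathcal Q_{2\varrho}}(1+z) \tag{6.2}$$
*whenever $\varrho\le1$ and $x_0e^{-2\varrho}>m$. On $\mathcal C=\{z>0\}$, the function $z$ is $C^{1,2}$ and*
$$z_t+Dz_{xx}+(B+\sigma_p^2x)z_x=(c-r)(1+z). \tag{6.3}$$
*The coefficients in (6.3) are evaluated at $\alpha^*(t,x):=\hat\alpha(x,A(t,x))$.*

**Lemma 6.3.** *If $z(t_0,x_0)>0$, $\varrho\le1$ and $x_0e^{-\varrho}>m$, then*
$$z(t_0+\varrho^2,x_0e^{-\varrho})\ge\kappa\varrho^2. \tag{6.4}$$
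*The function $b(t)=\inf\{x>m:z(t,x)=0\}$ is finite, continuous, nondecreasing and larger than $m$. Moreover $u\in C^{1,2}(\mathbb R\times(m,\infty))$, and*
$$u_t+F(x,u_x,u_{xx})=-\delta e^{-ct}(x-b(t))^+. \tag{6.5}$$
*The feedback $\alpha^*$ is Lipschitz in $x$, uniformly on each set $[-N,N]\times[m+\eta,\infty)$ with $\eta>0$.*

**Lemma 6.4 (stability).** *The system (3.3) has a unique strong solution. Let $\lambda=e^{ch}$, and let $\pi_n$ be a maximizing sequence for $U(\lambda,x)$. Then $\mathbb E|R^{\pi_n}_t-R^{\pi^h}_t|\to0$ for every $t>0$, and*
$$\limsup_nJ(x,\pi_n)\le J(x,\pi^h),\qquad\liminf_n\mathbb P[\tau^{\pi_n}<\infty]\ge\mathbb P[\tau^{\pi^h}<\infty]. \tag{6.6}$$
*The policy $\pi^h$ is the unique maximizer for $U(\lambda,x)$.*

**Lemma 6.5 (scaling).** *As $h\to\infty$, the functions $u^h(t,\xi)=e^{(c-g)h}u(h+t,e^{gh}\xi)$ converge locally uniformly on $\mathbb R\times(0,\infty)$, and $b(h)e^{-gh}\to K\in(0,\infty)$.*

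*For a fixed portfolio, $K$ has the value in Theorem 3.3, and the limit is $u^\circ(t,\xi)=Ke^{(g-c)t}G(\xi e^{-gt}/K)$, where*
$$G(y)=\frac1{k+\rho}\Big(\frac{\rho\,y^{1+k}}{1+k}-\frac{k\,y^{1-\rho}}{\rho-1}\Big)\quad(y\le1),\qquad G(y)=G(1)+y-1\quad(y\ge1).$$

**Lemma 6.6.** *There is $\gamma\in(0,1]$ such that, for all $t\in\mathbb R$ and $x>m$,*
$$|\theta^*(t,x)-\theta_*|\le C\big(x^{-\gamma}+(xe^{-gt})^\gamma\big).$$

## 7. Appendix

Write $E(h,x)$ for the bankruptcy probability of $\pi^h$ started at $x$. By Lemma 6.4, $-E(h,x)$ is a subgradient of the convex function $U(\cdot,x)$ at $e^{ch}$. In particular, $E$ is nonincreasing in $h$.

### Proof of Theorem 3.1

Parts (i) and (ii) follow from Lemmas 6.2–6.5 and the monotonicity of $\hat\alpha$.

(iii) Mixing two policies by an initial coin toss shows that $V(x,\cdot)$ is concave on $[\psi(x),1]$. Let $\lambda$ be a supergradient at $\varepsilon$. We first show that $\lambda>0$.

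For $h'<0$, the policy $\pi^{h'}$ keeps $R\le b(0)$ during $[0,|h'|]$. By (4.1), $E(h',x)\to1$ as $h'\to-\infty$. Choose $h'$ with $\varepsilon':=E(h',x)>\varepsilon$. Since $\pi^{h'}$ attains $U(e^{ch'},x)$,
$$V(x,\varepsilon)-e^{ch'}\varepsilon\le V(x,\varepsilon')-e^{ch'}\varepsilon'.$$
Thus $\lambda\ge e^{ch'}>0$, and we may write $\lambda=e^{ch}$.

The supergradient inequality gives $U(\lambda,x)=V(x,\varepsilon)-\lambda\varepsilon$. So every maximizing sequence for (2.2) is maximizing for $U(\lambda,x)$. By (6.6), $\pi^h$ is feasible and $J(x,\pi^h)=V(x,\varepsilon)$. Since $\pi^h$ attains $U(\lambda,x)$ and $\lambda>0$, we get $E(h,x)=\varepsilon$.

Every optimal policy attains $U(\lambda,x)$, so uniqueness follows from Lemma 6.4. The last claim follows from the monotonicity of $E$.

(iv) By (4.1), $\sum_{j\ge0}\mathbb P[\tau>j,\,R_j\le y]\le1/\kappa_y$ under every policy. Also $\psi(y)\to0$ as $y\to\infty$. Hence there are integers $j_T\in[T/2,T]$ such that, under $\pi_T$,
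$$\mathbb E[\psi(R_{j_T});\tau>j_T]\to0.$$
Let $\pi_T'$ follow $\pi_T$ up to time $j_T$ and the safest policy afterwards. Its bankruptcy probability is at most $\varepsilon+o(1)$. By Lemma 6.1, $J(x,\pi_T')\ge J(x,\pi_T)-Ce^{-\delta T/2}$. Therefore
$$V_T(x,\varepsilon)-\lambda\varepsilon-o(1)\le J(x,\pi_T')-\lambda\mathbb P[\tau^{\pi_T'}<\infty]\le V(x,\varepsilon)-\lambda\varepsilon .$$
Since $V_T\ge V$, we obtain $V_T\downarrow V$, and $\pi_T'$ is a maximizing family for $U(\lambda,x)$. Lemma 6.4 completes the proof. ∎

### Proof of Theorem 3.2

Put $Z_t=\log R_t-gt$, which is continuous for $t\ge0$. By Theorem 3.1(i), $Z_t\le C$ at all times, and $Z_t\ge-C$ whenever $R_t$ is at the barrier. Before bankruptcy, Itô's formula and Lemma 6.6 give
$$dZ_t=(\nu+e_t)\,dt+\varsigma_t\,dW_t-\frac{dL_t}{R_t},\qquad|e_t|\le C_1\big(R_t^{-\gamma}+e^{\gamma Z_t}\big),\qquad\sigma_0\le\varsigma_t\le C_1. \tag{7.1}$$
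Fix $C_2$ with $\sigma_0^2\gamma C_2\ge2C_1$. We argue on $\{\tau=\infty\}$, where $R_t\to\infty$ by Theorem 4.1. Recall that, on the event where a continuous local martingale is bounded on one side, it almost surely converges and has finite quadratic variation.

*Case $\nu<0$.* Choose $\eta>0$ with $C_1^2\eta\le|\nu|$, and set
$$\varphi(y)=\int_{-\infty}^y\exp(\eta s-C_2e^{\gamma s})\,ds,\qquad X_t=\int_0^t\varphi'(Z_s)\varsigma_s\,dW_s.$$
By (7.1), the $dt$-term of $\varphi(Z)$ is at most $\varphi'(Z_t)(\nu/2+C_1R_t^{-\gamma})$, which is eventually negative. So $\varphi(Z)-X$ is eventually nonincreasing.

Since $\varphi>0$, the process $X$ is bounded below. Hence $X$ converges, $\int_0^\infty\varphi'(Z_t)^2dt<\infty$, and $\varphi(Z_t)$ converges. If the last limit were positive, $Z_t$ would have a finite limit and the integral would diverge. Thus $Z_t\to-\infty$.

It follows that $R$ eventually stays strictly below the barrier, so $L$ is eventually constant. Lemma 6.6 gives $\theta_t\to\theta_*$. Since $e_t\to0$, (7.1) gives $Z_t/t\to\nu$. This proves (ii).

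*Case $\nu\ge0$.* Now take $\varphi(y)=\int_0^y\exp(C_2e^{\gamma s})\,ds$, and define $X$ as before. Then $1\le\varphi'(Z_t)\le C$, so $\sup_{s\le t}|X_s|=o(t)$ and $\langle X\rangle_\infty=\infty$. If no dividend is paid on $(s,t]$, then (7.1) gives
$$\varphi(Z_t)\ge\varphi(Z_s)+X_t-X_s-C\int_s^tR_v^{-\gamma}dv. \tag{7.2}$$

Let $s$ be the last visit to the barrier up to time $t$, or $s=0$ if there is none. Then (7.2) gives $\varphi(Z_t)\ge-o(t)$. Since $\varphi(y)\le y$ for $y\le0$, we obtain $Z_t/t\to0$. Hence $t^{-1}\log R_t\to g$ and $\int_0^\infty R_t^{-\gamma}dt<\infty$.

If $L$ were eventually constant, (7.2) would bound $X$ from above. This contradicts $\langle X\rangle_\infty=\infty$ and proves (i), including the case $\nu=0$.

For a fixed portfolio, $e_t=O(1/R_t)\to0$. Integrate (7.1), divide by $t$, and use $Z_t/t\to\min(\nu,0)$. The long-run yield is $\nu^+$, which is (iii). ∎

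### Proof of Theorem 3.3

By Lemma 6.5, the convex functions $l\mapsto e^{-gh}U(le^{ch},e^{gh}\xi)$ converge to $Kl^{1/\rho}G(\xi l^{-1/\rho}/K)$, locally uniformly in $(l,\xi)$. The limit is differentiable, so the subgradients at $l=1$ converge too. With $y=x/b(h)$ we obtain, as $h\to\infty$ and locally uniformly in $y>0$,
$$\frac{e^{ch}E(h,x)}{b(h)}\to\frac{yG'(y)-G(y)}\rho,\qquad\frac{J(x,\pi^h)}{b(h)}\to G(y)+\frac{yG'(y)-G(y)}\rho .$$
By (3.2) and the value of $K$,
$$\frac{e^{ch}\psi(x)}{b(h)}\to \frac{ky^{1-\rho}}{(k+\rho)(\rho-1)}.$$
Substituting $G$ and $1+k=c/r$ gives, for $y\le1$,
$$\frac{E(h,x)}{\psi(x)}\sim1+\omega y^{k+\rho},\qquad J(x,\pi^h)\sim\frac rc\,y^kx. \tag{7.3}$$
For $y\ge1$ the policy first pays $x-b(h)$. So, uniformly in $y\ge1$,
$$\frac{E(h,x)}{\psi(x)}\sim(1+\omega)y^{\rho-1},\qquad x-J(x,\pi^h)\sim\Big(1-\frac rc\Big)b(h). \tag{7.4}$$

Now let $E(h,x)=\varepsilon\to0$. Since $\varepsilon\ge\psi(x\wedge b(h))$, both $x$ and $h$ tend to infinity.

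The ratio $y$ stays away from zero. Indeed, fix $y_0<1$ with $1+\omega y_0^{k+\rho}<Q$. If $y<y_0$ along a sequence, choose $h'<h$ with $b(h')=x/y_0$. Then $h'\to\infty$ and $\varepsilon\le E(h',x)$, which contradicts (7.3).

The two expressions for $E/\psi$ in (7.3) and (7.4) together form an increasing homeomorphism from $(0,\infty)$ onto $(1,\infty)$. So $Q$ determines the limit of $y$. Part (i) follows. In case (ii) we get $\varepsilon\sim(1+\omega)\psi(b(h))$, and (3.2) and (7.4) finish the proof. ∎

### Proof of Lemma 6.1

Take $A_1\ge2\sup A_\infty$ and $f(x)=x-m+C_3(1-e^{-A_1(x-m)})$. Then $f'\ge1$, and
$$Bf'+Df''-cf\le\mu+cm-C_3\min\{\sigma_0^2m^2A_1^2/4,\ c\}.$$
The right side is negative for large $C_3$. Itô's formula gives the supermartingale property.

The coefficients of (2.1) grow linearly, and $m\le R\le Y$. The moment bounds and tightness therefore follow from the Gronwall and Burkholder inequalities and Kolmogorov's criterion.

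Finally, $J\le f$ and Theorem 4.2 give the upper bound in (6.1). The safest policy gives the lower bound. ∎

### Proof of Lemma 6.2

Besides the interior Schauder estimates [12, Chapter IV], we use two standard results.

**(P1)** [2, Chapter III]. Let $\mathcal V\subset L^2\subset\mathcal V'$ be a Gelfand triple. Let $\mathcal T:\mathcal V\to\mathcal V'$ be Lipschitz, with
$$\langle\mathcal Tv-\mathcal Tw,v-w\rangle\ge\kappa\|v-w\|_{\mathcal V}^2-C\|v-w\|_{L^2}^2.$$
If $v_0\in\mathcal V$ and $\mathcal Tv_0\in L^2$, then $v'+\mathcal Tv=0$, $v(0)=v_0$ has a unique solution, which is locally Lipschitz with values in $L^2$. The energy inequality for time differences then gives $v'\in L^2_{\rm loc}(\mathcal V)$.

**(P2)** [1; 12, Chapter III]. Let $w$ be a weak solution of
$$w_t+(Dw_x+e_1w+f_1)_x+e_2w+f_2=0,$$
with bounded measurable data and $D\ge\kappa$. Then an interior Hölder norm of $w$ and the interior $L^2$ norm of $w_x$ are bounded by $C(\|w\|_{L^2}+\|f_1\|_\infty+\|f_2\|_\infty)$. If $f_1=f_2=0$ and $w\ge0$, Harnack's inequality bounds later interior values by a multiple of earlier ones.

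*Step 1: approximation.* Fix $\lambda>0$ and put $u_\lambda(t,x)=e^{-ct}U(\lambda e^{ct},x)$. This is the supremum of $\mathbb E\int e^{-cs}dL_s-\lambda\mathbb P[\tau<\infty]$ over policies started at time $t$.

Let $\chi$ be smooth and convex, with $\chi(y)=y^+$ for $|y|\ge1$. For large $n$ put $M=e^{n^2}$. On $(-\infty,n]\times[m,M]$ consider
$$\begin{cases}z_t+\partial_x\big[F(x,1+z,z_x)\big]-c(1+z)+\delta(1-nz)^+=0,\\ F(m,1+z,z_x)=0\ \text{ at }x=m,\qquad z(t,M)=0,\\ \log(1+z(n,x))=\chi\big(\log(\lambda e^{cn}|\psi'(x)|)\big).\end{cases} \tag{7.5}$$
The terminal value lies in $H^2$ and satisfies both boundary conditions. The function $F$ is Lipschitz in $(v,w)$, and its slope in $w$ is at least $\sigma_0^2m^2/2$. So (P1) applies in reversed time, with $\mathcal V=\{v\in H^1(m,M):v(M)=0\}$.

We obtain a solution $z_n$ with $\partial_tz_n\in L^\infty(L^2)\cap L^2(H^1)$, locally in time. By the equation, $F(x,1+z_n,\partial_xz_n)\in L^\infty(H^1)$. Inverting $F$ in its last argument gives $z_n\in L^\infty(H^2)$. By interpolation, $z_n$ and $\partial_xz_n$ are Hölder continuous up to the boundary.

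Testing with the positive part of a difference gives the comparison principle. The function $0$ solves the first line of (7.5), and it is a weak subsolution because $F(m,1,0)>0$. Hence $z_n\ge0$. Comparison also shows that $z_n$ is nondecreasing in $\lambda$.

*Step 2: comparison of risk aversions.* The function $q=\log(1+z_n)$ satisfies
$$q_t+\partial_x[H(x,-q_x)]+q_xH(x,-q_x)-c+p(q)=0,\qquad p(q)=\delta\big((n+1)e^{-q}-n\big)^+ .$$
The function $p$ is convex and nonincreasing.

Let $q^1\ge q^2$ solve this equation with the regularity of Step 1, and put $d=q^1-q^2$. Suppose that $q^2_x\le0$ everywhere, and that $d_x\le0$ at $x=m$, at $x=M$ and at $t=n$. We claim that $d_x\le0$ everywhere.

We use a classical $L^1$ argument. Put $P=H(x,-q^1_x)-H(x,-q^2_x)$. It has the sign of $d_x$ and is comparable to it in size. Thus
$$-d_t=P_x+e+p(q^1)-p(q^2),\qquad|e|\le C|P| .$$
Let $s_\eta(y)=\min(y^+/\eta,1)$. Since $s_\eta(P)$ vanishes at both endpoints, integration by parts gives, for almost every $t$,
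$$\int d_{tx}\,s_\eta(P)\,dx=\int s_\eta'(P)(P_x^2+eP_x)\,dx-\int s_\eta(P)\,\partial_x[p(q^1)-p(q^2)]\,dx .$$
The first integral on the right is at least $-\frac14\int s_\eta'(P)e^2dx\ge-C\eta$. On $\{d_x>0\}$ we have, almost everywhere and with $p'$ the right derivative,
$$\partial_x[p(q^1)-p(q^2)]=p'(q^1)d_x+\big(p'(q^1)-p'(q^2)\big)q^2_x\le0 .$$
Letting $\eta\to0$ shows that $\int(d_x)^+dx$ is nondecreasing in $t$. It vanishes at $t=n$, which proves the claim.

We apply the claim twice. In both applications $d\ge0$ and $d(t,M)=0$, so $d_x(t,M)\le0$. The condition at $m$ in (7.5) reads $q_x=-A_\infty(m)$.

First take $q^2=0$. This shows that $\partial_xz_n\le0$.

Next take the solutions for two multipliers $\lambda_1>\lambda_2$. Then $d_x=0$ at $m$. At $t=n$ we have $d_x\le0$, because $\chi$ is convex and $|\psi'|$ decreases. Hence $A_n=-\partial_xz_n/(1+z_n)$ is nondecreasing in $\lambda$.

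*Step 3: identification of the limit.* Put $u_n=-\lambda+e^{-ct}\int_m^x(1+z_n)\,dy$. Integrating (7.5) shows that $u_n\in C^{1,2}$ and
$$\partial_tu_n+F(x,\partial_xu_n,\partial_{xx}u_n)=-\delta e^{-ct}\int_m^x(1-nz_n)^+dy. \tag{7.6}$$
Also
$$0\le u_n(n,x)+\lambda\psi(x)\le3e^{-cn}x,\qquad u_n(t,M)\ge-\lambda+e^{-ct}(M-m). \tag{7.7}$$
The error terms below are locally uniform in the starting point $(t,x)$.

Take any policy, and let $\zeta$ be the minimum of $\tau$, $n$ and the hitting time of $M$. By Lemma 6.1 and Theorem 4.2, its payoff is at most
$$\mathbb E\Big[\int_{[t,\zeta]}e^{-cs}dL_s+e^{-c\zeta}f(R_\zeta)-\lambda\psi(R_\zeta)\Big].$$
The probability of reaching $M$ before time $n$ is $O(e^{cn}/M)$, and $e^{-cn}\mathbb ER_n=O(e^{-\delta n})$. By (7.7), the last two terms therefore contribute at most $\mathbb Eu_n(\zeta,R_\zeta)+o(1)$. Itô's formula, (7.6) and $\partial_xu_n\ge e^{-ct}$ now give $u_\lambda\le u_n+o(1)$.

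For the converse, use the feedback $\hat\alpha(x,A_n)$. It is continuous, so a weak solution exists. Pay nothing while $z_n>1/n$. Whenever $z_n\le1/n$, pay down to the largest level where $z_n=2/n$, or to $m$ if there is no such level. By uniform continuity, finitely many payments occur before time $n$. After time $n$ use the safest policy.

Between payments the right side of (7.6) vanishes, since $z_n$ is nonincreasing in $x$. A payment $\Delta L$ at time $s$ lowers $u_n$ by at most $(1+2/n)e^{-cs}\Delta L$. Itô's formula and (7.7) give $u_n\le u_\lambda+o(1)$. Thus $u_n\to u_\lambda$ locally uniformly.

*Step 4: estimates.* The $z_n$ are locally bounded in $x>m$, because $(x-m)(1+z_n)\le e^{ct}(u_n+\lambda)$.

Evaluate the coefficients at $\hat\alpha(x,A_n)$. Then $F=Dz_x+B(1+z)$ for $z=z_n$. So (P2) bounds $z_n$ in a Hölder norm and $\partial_xz_n$ in $L^2$. The chain rule turns (7.5) into
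$$z_t+Dz_{xx}+(B+\sigma_p^2x)z_x=(c-r)(1+z)-\delta(1-nz)^+ .$$
The right side is bounded by $C(1+z)$. Differentiating in the sense of distributions gives an equation of type (P2) for $\partial_xz_n$, and hence a Hölder bound for it.

The ratios $D/x^2$, $x^2/D$ and $B/x$ are bounded on $x\ge m$. After the substitution $x=x_0\xi$, the constants therefore do not depend on $n$, $t_0$ or $x_0$. This proves (6.2) for $z_n$.

Consequently $z_n$ and $\partial_xz_n$ converge locally uniformly, and (6.2) passes to the limit. Near a point of $\mathcal C$ the penalty vanishes for large $n$, and the coefficients are uniformly Hölder. The Schauder estimates give (6.3).

Finally, $u_\lambda(t,x)=\lambda u(t+c^{-1}\log\lambda,x)$. So the monotonicity in $\lambda$ from Steps 1 and 2 is the asserted monotonicity in $t$. ∎

### Proof of Lemma 6.3

*Nondegeneracy.* Let $\mathcal L$ be the linear operator on the left of (6.3). Then $\mathcal Lz\ge\delta$ on $\mathcal C$, while $\mathcal L(\log^2(x/x_0)+t)\le C$ on $\mathcal Q_\varrho$. For $\kappa<\delta/C$, consider
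$$z-\kappa\big(\log^2(x/x_0)+t-t_0\big).$$
Its maximum over $\mathcal Q_\varrho$ is positive, so it is attained in $\mathcal C$. There the function is a strict subsolution. The maximum must therefore lie where $t=t_0+\varrho^2$ or $|\log(x/x_0)|=\varrho$. At that point $z\ge\kappa\varrho^2$, and monotonicity gives (6.4).

*The barrier.* Concavity and (6.1) give $z\le(e^{ct}+C)/(x-m)$. With (6.4), this shows that $b$ is finite. It is nondecreasing by Lemma 6.2 and lower semicontinuous because $\mathcal C$ is open. Hence it is left-continuous.

By (7.6), $u_t+F\le0$ in the sense of distributions. If $b(t_0)=m$, then $u=-1+e^{-ct}(x-m)$ for $t\le t_0$. This function violates the inequality near $m$. So $b>m$.

Suppose $b(t_0)<b(t_0+)$. Since $\hat\theta$ is Lipschitz, $|r(\theta^*)-\bar r|(1+z)\le Cx|z_x|$. So (6.3) can be written as $z_t+Dz_{xx}+e_1z_x-\delta z=\delta$, with $e_1$ locally bounded. Then $w=-z_x\ge0$ is a weak solution on $\mathcal C$ of
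$$w_t+(Dw_x+e_1w)_x-\delta w=0.$$
The function $w$ is continuous and vanishes on $\{t_0\}\times(b(t_0),b(t_0+))$. By Harnack's inequality it vanishes on $\mathcal C\cap\{t>t_0\}$. Since $z(t,b(t))=0$, this gives $z=0$ on that set, a contradiction. So $b$ is continuous.

*The equation.* The penalty $\delta(1-nz_n)^+$ is bounded and tends to $0$ on $\mathcal C$. On $\{x>b(t)\}$, passing to the limit in (7.5) shows that it converges weakly to $c-\bar r=\delta$. So (7.6) gives (6.5) in the sense of distributions. All terms other than $u_t$ are continuous, and hence $u\in C^{1,2}$.

Finally, $A=0$ outside $\mathcal C$. Thus $\alpha^*=(1,\theta_1)$ on a neighbourhood of $\{x\ge b(t)\}$. On compact subsets of $\mathcal C$, the derivative $A_x$ is bounded. This gives the Lipschitz property. ∎

### Proof of Lemma 6.4

We take $h=0$. The general case differs only by a shift of time. Put
$$\Gamma_t(Y)=\sup_{s\le t}(Y_s-b(s))^+.$$
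The reflection conditions in (3.3) say that $L=\Gamma(Y)$, where $Y=R+L$. The map $\Gamma$ is $1$-Lipschitz in the supremum norm. By Lemma 6.3, Picard iteration and localization give a unique strong solution $(R^*,L^*,Y^*)$ up to bankruptcy.

*Step 1: the loss of a policy.* For $0<l<L_\infty$ put $s(l)=\inf\{s:L_s\ge l\}$. The $l$-th unit of dividend is paid at time $s(l)$, from the reserve level $Y_{s(l)}-l$.

Apply Itô's formula to $u(t,R_t)$, up to time $N$ or the first time $R\le m+\eta$. Use (3.1), (6.5), $u\ge-\psi$ and Theorem 4.2. Letting $\eta\to0$ and $N\to\infty$, we get
$$\begin{aligned}u(0,x)-J(x,\pi)+\mathbb P[\tau<\infty]\ \ge\ &\mathbb E\int_0^\tau e^{-ct}\Big(\kappa|\alpha_t-\alpha^*(t,R_t)|^2+\delta(R_t-b(t))^+\Big)dt\\&+\mathbb E\int_0^{L_\infty}e^{-cs(l)}z\big(s(l),Y_{s(l)}-l\big)\,dl .\end{aligned} \tag{7.8}$$
Along $\pi_n$ the right side tends to zero. From here on we omit the index $n$.

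*Step 2: the dividends are nearly a reflection.* Fix $N>0$ and put $e_t=L_t-\Gamma_t(Y)$. Every unit $l$ with $\Gamma_t(Y)+\eta<l<L_t$ is paid from a level below $b(s(l))-\eta$. On $\{s\le N,\ m<x\le b(s)-\eta\}$, the function $z$ has a positive lower bound. Since $\eta$ is arbitrary, (7.8) gives
$$\sup_{t\le N\wedge\tau}e_t^+\to0\quad\text{in probability.} \tag{7.9}$$

Now let $0<\Delta\le t\le N\wedge\tau$. Take an interval $I\subset[0,t]$ of length $\Delta$ that contains a maximum point of $Y-b$ on $[0,t]$. Use $L_s\le L_t$ for $s\in I$ and average over $I$. This gives
$$-e_t\le\frac1\Delta\int_0^t(R_s-b(s))^+ds+\operatorname{osc}_\Delta(Y-b),$$
where $\operatorname{osc}_\Delta$ is the modulus of continuity on $[0,N]$.

The first term tends to zero by (7.8). The second is uniformly small in probability for small $\Delta$, by tightness. Together with (7.9), this shows that for every $\Delta>0$,
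$$\sup_{\Delta\le t\le N\wedge\tau}|e_t|\to0\quad\text{in probability.} \tag{7.10}$$
Since $|e|\le\sup Y$, Lemma 6.1 also gives $\mathbb E\int_0^{N\wedge\tau}e_t^2dt\to0$.

*Step 3: the reserves are close.* Drive $R^*$ by the Brownian motion of $\pi_n$. Fix $\eta>0$ with $m+2\eta<x\wedge b(0)$, and let
$$\zeta=N\wedge\inf\{t:R_t\wedge R_t^*\le m+\eta\}.$$
We have
$$|R_t-R_t^*+e_t|\le2\sup_{s\le t}|Y_s-Y_s^*|. \tag{7.11}$$
The process $R^*$ is bounded on $[0,N]$. So before $\zeta$, the coefficients of $Y$ and $Y^*$ differ by at most $C|R_t-R^*_t|+C|\alpha_t-\alpha^*(t,R_t)|$. The Burkholder and Gronwall inequalities give
$$\mathbb E\sup_{t\le\zeta}|Y_t-Y_t^*|^2\to0.$$

By (7.9) and (7.11), $L\le L^*+o(1)$ and $R\ge R^*-o(1)$ uniformly on $[0,\zeta]$, in probability. The second inequality shows that $\limsup_n\mathbb P[\zeta<\Delta]\to0$ as $\Delta\to0$. Hence (7.10) gives $R_\zeta-R^*_\zeta\to0$ in probability. By Lemma 6.1, these errors also tend to zero in $L^1$.

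*Step 4: conclusion.* On $\{\zeta<N\}$, both reserves are at most $m+\eta+o(1)$ at time $\zeta$. The supermartingale of Lemma 6.1 therefore gives
$$\limsup_n\mathbb E|R_N-R^*_N|\le Ce^{cN}\eta .$$
Letting $\eta\to0$ proves the convergence of the reserves.

Integration by parts and $L\le L^*+o(1)$ bound the discounted dividends paid up to $\zeta$. The later ones are worth at most $\mathbb Ee^{-c\zeta}f(R_\zeta)$. Thus
$$\limsup_nJ(x,\pi_n)\le J(x,\pi^0)+C\eta+Ce^{-\delta N},$$
with $C$ independent of $\eta$ and $N$. By Theorem 4.2,
$$\liminf_n\mathbb P[\tau^{\pi_n}<\infty]\ge\lim_n\mathbb E\psi(R_N)=\mathbb E\psi(R_N^*).$$
Letting $\eta\to0$ and $N\to\infty$ gives (6.6). So $\pi^0$ is a maximizer.

For any other maximizer, apply the result to a constant sequence. This gives $R=R^*$. Then (7.8) identifies the controls, and (2.1) identifies the dividends. ∎

### Proof of Lemma 6.5

Let
$$\mathcal Nv=v_t+\max_\theta\big\{r(\theta)\xi v_\xi+\tfrac12\sigma_p^2(\theta)\xi^2v_{\xi\xi}\big\}.$$
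By (3.2) and (6.1), locally uniformly as $h\to\infty$,
$$-o(1)\le u^h+C_\psi\xi^{1-\rho}\le e^{-ct}\xi+o(1). \tag{7.12}$$
By concavity, $u^h_\xi$ is locally bounded, uniformly for large $h$. After rescaling, the reinsurance part of $F$ lies between $0$ and $\mu e^{-gh}u^h_\xi$. So (6.5) gives
$$u^h_\xi\ge e^{-ct},\qquad\mathcal Nu^h\le0,\qquad\mathcal Nu^h\ge-o(1)\ \text{ where }u^h_\xi>e^{-ct}. \tag{7.13}$$

*Convergence.* Since $\bar r<c$, we can choose $p>1$ so close to $1$ that $\Phi=1+e^{-ct}\xi^p$ satisfies $\mathcal N\Phi<0$. For $\eta>0$ and $t_1\in\mathbb R$, the set
$$\mathcal K=\{(t,\xi):t\ge t_1,\ \eta\Phi\le2e^{-ct}\xi\}$$
is compact in $\mathbb R\times(0,\infty)$.

Let $h$ and $h'$ be large. By (7.12), the function $u^h-u^{h'}-\eta\Phi$ is negative at the points of $\mathcal K$ where $\eta\Phi=2e^{-ct}\xi$. Suppose it has a positive maximum on $\mathcal K$. At that point $u^h_\xi=u^{h'}_\xi+\eta\Phi_\xi>e^{-ct}$. The conditions for a maximum and the subadditivity of $\mathcal N$ give
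$$-o(1)\le\mathcal Nu^h\le\mathcal Nu^{h'}+\eta\mathcal N\Phi\le\eta\max_{\mathcal K}\mathcal N\Phi<0 .$$
This is impossible for large $h$. By symmetry, $|u^h-u^{h'}|\le\eta\Phi$ on $\mathcal K$. At the other points with $t\ge t_1$, (7.12) gives the same bound up to a locally uniform $o(1)$. So $u^h$ converges locally uniformly.

*The barrier.* By (6.2), $z(h+t,e^{gh}\xi)$ also converges locally uniformly. Shifting $h$ shows that the limit has the form $\Psi(\xi e^{-gt})$. The function $\Psi$ is continuous and nonincreasing. By (7.12), it is unbounded near $0$ and tends to $0$ at infinity.

Inequality (6.4) with $\varrho=1$ now shows that $b(h)e^{-gh}$ is bounded as $h\to\infty$. So $K=\inf\{\xi:\Psi(\xi)=0\}$ lies in $(0,\infty)$, and $\liminf b(h)e^{-gh}\ge K$.

Suppose that $b(h)e^{-gh}>\xi>K$ along a sequence. Then (6.4) gives $\Psi(\xi e^{-\varrho-g\varrho^2})\ge\kappa\varrho^2$, which is false for small $\varrho$. Hence $b(h)e^{-gh}\to K$.

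*Fixed portfolio.* Define $u^\circ$ with the constant $K$ of Theorem 3.3. On $(0,1]$ we have $G'(y)=(\rho y^k+ky^{-\rho})/(k+\rho)\ge1$, with $G'(1)=1$ and $G''(1)=0$. So $u^\circ\in C^{1,2}$.

For $\xi<Ke^{gt}$, the function $u^\circ$ is the sum of $-C_\psi\xi^{1-\rho}$ and a multiple of $e^{-(c+gk)t}\xi^{1+k}$. The operator $\mathcal N$ is now linear. It annihilates both terms, because
$$\tfrac12\sigma_p^2\rho=r,\qquad(1+k)\big(r+\tfrac12\sigma_p^2k\big)=c+gk .$$
For $\xi\ge Ke^{gt}$ we have $\mathcal Nu^\circ=-\delta e^{-ct}(\xi-Ke^{gt})$. Finally, $u^\circ+C_\psi\xi^{1-\rho}$ vanishes at $\xi=0$, and its $\xi$-derivative lies in $[0,e^{-ct}]$.

Thus $u^\circ$ satisfies (7.12) and (7.13) without error terms. The comparison argument applies with $u^\circ$ in place of $u^{h'}$. It identifies the limit, and with it the constant $K$. ∎

### Proof of Lemma 6.6

Put $\Delta=x_0^{-1}+(x_0e^{-gt_0})^\rho$. Since $\Theta$ is bounded, we may assume that $\Delta$ is small. Let $v(t,\xi)=x_0^{\rho-1}u(t,x_0\xi)$. By (3.2) and (6.1),
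$$|v(t,\xi)+C_\psi\xi^{1-\rho}|\le C\Delta\qquad\text{for }t\ge t_0,\ |\log\xi|\le3 .$$
By concavity, $v_\xi=x_0^\rho e^{-ct}(1+z)$ is bounded for $t\ge t_0$ and $|\log\xi|\le2$. Then (6.2) bounds $v(t_0,\cdot)$ in $C^{2+\gamma}([e^{-1},e])$, uniformly in $(t_0,x_0)$.

Interpolating between the two bounds gives, for some $\gamma'\in(0,1]$,
$$\|v(t_0,\cdot)+C_\psi\xi^{1-\rho}\|_{C^2([e^{-1},e])}\le C\Delta^{\gamma'}.$$
At $\xi=1$ this yields $|x_0A(t_0,x_0)-\rho|\le C\Delta^{\gamma'}$. The function $\hat\theta$ is Lipschitz, $\hat\theta(\rho)=\theta_*$, and $\rho>1$. The lemma follows with exponent $\gamma'$. ∎

## References

[1] D. G. Aronson and J. Serrin, Local behavior of solutions of quasilinear parabolic equations. *Arch. Rational Mech. Anal.* 25 (1967).

[2] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

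[3] L. A. Caffarelli, The regularity of free boundaries in higher dimensions. *Acta Math.* 139 (1977).

[4] A. Frolova, Yu. Kabanov and S. Pergamenshchikov, In the insurance business risky investments are dangerous. *Finance Stoch.* 6 (2002).

[5] P. Grandits, An optimal consumption problem in finite time with a constraint on the ruin probability. *Finance Stoch.* 19 (2015).

[6] C. Guan, Z. Q. Xu and R. Zhou, Dynamic optimal reinsurance and dividend-payout in a finite time horizon. arXiv:2008.00391.

[7] L. He, P. Hou and Z. Liang, Optimal control of the insurance company with proportional reinsurance policy under solvency constraints. *Insurance Math. Econom.* 43 (2008).

[8] C. Hernández, M. Junca and H. Moreno-Franco, A time of ruin constrained optimal dividend problem for spectrally one-sided Lévy processes. arXiv:1608.02550.

[9] C. Hipp, Optimal dividend payment under a ruin constraint: discrete time and state space. *Blätter der DGVFM* 26 (2003).

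[10] C. Hipp, Company value with ruin constraint in Lundberg models. *Risks* 6 (2018).

[11] B. Højgaard and M. Taksar, Optimal dynamic portfolio selection for a corporation with controllable risk and dividend distribution policy. *Quant. Finance* 4 (2004).

[12] O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, *Linear and Quasilinear Equations of Parabolic Type*. Amer. Math. Soc., 1968.

[13] Z. Liang and J. Huang, Optimal dividend and investing control of a insurance company with higher solvency constraints. arXiv:1005.1360.

[14] J. Paulsen, Optimal dividend payouts for diffusions with solvency constraints. *Finance Stoch.* 7 (2003).

[15] J. Paulsen, Ruin models with investment income. arXiv:0806.4125.

[16] V. C. Pestien and W. D. Sudderth, Continuous-time red and black: how to control a diffusion to a goal. *Math. Oper. Res.* 10 (1985).

[17] J. A. Strini and S. Thonhauser, Time-inconsistent view on a dividend problem with penalty. arXiv:2109.14373.
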